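# Necessary and Sufficient Conditions for the Uniform Law of Large Numbers in the Stationary Case without an Integrable Envelope

Claude

*Autonomous unpublished manuscript*

Peskir and Weber characterized the uniform law of large numbers for stationary ergodic sequences under the hypothesis of an integrable envelope, which the law itself does not imply. We remove this hypothesis, keeping their assumption that the sequence is canonical or perfect. First we show that the uniform error converges almost surely on the event where it stays bounded, and we identify the limit. This needs no moments, no ergodicity and no measurability of the class. Hence the almost sure uniform law holds if and only if the error is almost surely bounded and tends to zero in probability. For ergodic sequences and integrable functions with bounded means, the second condition may be replaced by a weakening of eventual total boundedness in mean. These results also hold for random fields, when both the law and boundedness refer to all boxes in a growing cube. Next we show that, for sequences and countable measurable classes, almost sure relative weak compactness of the averages is equivalent to their almost sure uniform convergence. Last, for ergodic sequences without ties in a standard Borel space, we determine exactly when the uniform law forces countable centered classes to have an integrable envelope.

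*AMS subject classifications.* Primary 60F15, 60G10, 37A30. Secondary 60B12, 60G60.
*Key words and phrases:* Stationary, uniform law of large numbers, envelope, bounded averages, random field, covering lemma, weak compactness.

## 1. Introduction

Let $\xi=\{\xi_j\mid j\ge0\}$ be a stationary ergodic sequence with values in a measurable space $(S,\mathcal A)$ and marginal law $\pi$. Let $T$ be a set, and let $f:S\times T\to\mathbf R$ have means $M(t)=\int f(s,t)\,\pi(ds)$. Writing $\|\cdot\|$ for the supremum norm over $T$, we consider the uniform law

$$\Big\|\frac1n\sum_{j<n}f(\xi_j)-M\Big\|\to0 .\tag{1}$$

Peskir and Weber [13, Corollary 5] assume that $\xi$ is perfect and that

$$\int^*\|f(s)\|\,\pi(ds)<\infty .\tag{2}$$

They prove that the almost sure, mean and in-probability forms of (1) are equivalent. Each holds exactly when $f$ is *eventually totally bounded in mean*, that is, when for every $\varepsilon>0$ there is a finite cover of $T$ whose members $J$ satisfy

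$$\inf_{n\ge1}\int^*\sup_{t',t''\in J}\Big|\frac1n\sum_{j<n}\big(f(\xi_j,t')-f(\xi_j,t'')\big)\Big|\,dP<\varepsilon .\tag{3}$$

For independent variables and bounded $M$, the almost sure law implies (2), see [6] and [16]. For stationary sequences it does not, as Peskir and Weber point out with reference to examples of Gerstenhaber, Tanny [17] and Aaronson [1]. Their work therefore leaves two questions. What is necessary and sufficient for the almost sure law when (2) is not assumed? For which sequences is (2) necessary?

We answer the first question by replacing (2) with almost sure boundedness of the left side of (1), which is clearly necessary. Write $a_m(t)=m^{-1}\sum_{j<m}f(\xi_j,t)$. Theorem 1 says that, almost surely on the event of boundedness,

$$\lim_{n\to\infty}\sup_{t}|a_n(t)-M(t)|=\lim_{N\to\infty}\lim_{n\to\infty}\sup_{t}\ \operatorname{dist}\big(M(t),\operatorname{conv}\{a_N(t),\dots,a_n(t)\}\big),\tag{4}$$

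with upper envelopes where the suprema are not measurable. On the left, as in (3), one sample size has to serve all functions. On the right each function may use its own. Corollary 3 and Theorem 4 turn this identity into necessary and sufficient conditions, which contain the theorem of Peskir and Weber. They also cover classes with arbitrarily heavy-tailed envelopes, for which (3) fails although the law holds. For countable classes, Theorem 8 replaces the eventual tightness of [13, Theorem 7] by pathwise weak compactness. Theorem 9 answers the second question for countable classes and sequences without ties in a standard Borel space.

Let us describe the closest earlier work. Under (2), existence of the left side of (4) follows from Kingman's theorem [9], and for fields from the theorem of Akcoglu and Krengel [3]. The dynamical version of [13] is [14]. Nobel and Dembo [11], Adams and Nobel [2] and van Handel [20] give conditions on a class that ensure (1) for whole families of processes, with bounded or integrable envelopes.

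Two special cases of our results should not be regarded as new. For ergodic sequences with measurable and integrable norms, (4) and the weak compactness criterion can be deduced from the linear functional of Gouëzel and Karlsson [4, Corollary 1.4], an idea that goes back to Karlsson and Margulis [7]. For a single real function of a sequence, laws without moments are due to Tanny [17], [18] and Kesten [8], see also Woś [21]. What we add is the treatment of arbitrary classes without moments, and the extension to fields.

For sequences, moment assumptions can often be avoided by passing to an induced transformation. Fields have no such transformation, and we use a covering argument instead. Its first step is the multi-scale Vitali selection of Ornstein and Weiss [12], see also Hochman [5, Lemma 6.4]. The part left uncovered is ordinarily estimated by the envelope. The main work here is to estimate it by cancellation alone, uniformly over the class. Controlling an additive function of boxes from a set of points where its averages are bounded is in the spirit of Ward's differentiation theorem [15, Chapter IV].

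## 2. Preliminary facts

Let $(\Omega,\mathcal F,P)$ be a probability space. For an arbitrary $\zeta:\Omega\to[0,\infty]$ we denote by $\zeta^*$ its upper envelope, chosen so that $\zeta^*\ge\zeta$ everywhere. We write $\zeta_n\to0$ $(a.s.)^*$ or $(P^*)$ if $\zeta_n^*\to0$ almost surely or in probability, respectively. We use the following standard facts, see [19, Chapter 1.2].

(1) *Almost surely $(\zeta+\eta)^*\le\zeta^*+\eta^*$ and $(\zeta\vee\eta)^*=\zeta^*\vee\eta^*$, and $(\zeta\circ\theta)^*\le\zeta^*\circ\theta$ for measure preserving $\theta$. If $\eta$ is measurable and $\zeta\le\eta$ on a measurable set, then $\zeta^*\le\eta$ a.s. on that set.*

Fix $d\ge1$, and let $\theta^x$, $x\in\mathbf Z_+^d$, be measure preserving maps of $\Omega$ with $\theta^0=\mathrm{id}$ and $\theta^{x+y}=\theta^x\theta^y$. Let $\mathcal I$ be the $\sigma$-algebra of sets invariant under all of them. The system is *ergodic* if $\mathcal I$ is trivial.

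A stationary field is taken in the form $\xi_x=\xi_0\circ\theta^x$, as in its canonical representation. Sequences are the case $d=1$. If a field $\xi$ on another space is perfect as a map into the product space, then $(\Psi\circ\xi)^*=\Psi^*\circ\xi$ a.s. for every $\Psi$. Our results therefore carry over to it.

A *box* is a product of $d$ finite integer intervals, and $|R|$ denotes cardinality. Put $\Lambda_n=\{0,\dots,n-1\}^d$. A *cube* of side $n$ is a translate of $\Lambda_n$. The cubes $\ell v+\Lambda_\ell$, with $v\in\mathbf Z_+^d$ and $\ell$ a power of two, are *dyadic*. We need the ergodic theorems of Wiener and of Dunford and Zygmund, see [10, Chapter 6].

(2) *If $h\in L^1(P)$, the average of $h\circ\theta^x$ over $\Lambda_n$ tends a.s. to $E(h\mid\mathcal I)$. If $h$ is bounded, the same holds over $\prod_i[0,n_i)$ as $\min_in_i\to\infty$.*

For $v\in\mathbf Z_+^d$, let $F_v(\ell)$ be the set of $z$ such that $z_i=0$ when $v_i=0$, and $\ell(v_i-1)\le z_i<\ell v_i$ when $v_i>0$.

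(3) *Let $G\in\mathcal F$ and $v\in\mathbf Z_+^d$. For almost every $\omega\in G$ and all large $\ell$, there is $z\in F_v(\ell)$ with $\theta^z\omega\in G$.*

For $v=0$ take $z=0$. Otherwise apply (2) to the action in the directions with $v_i>0$. By inclusion and exclusion, the proportion of such $z$ in $F_v(\ell)$ tends to the conditional probability of $G$ given the invariant sets of that action. This is a.s. positive on $G$.

(4) *(Vitali's lemma) A finite family of cubes has a disjoint subfamily covering at least the fraction $3^{-d}$ of its union.*

Now let $g:\Omega\to\mathbf R^T$ be an arbitrary map. The principal case is $g=f(\xi_0)-M$. Without ergodicity one takes $g=f(\xi_0)-L$ with $L$ shift invariant. Put

$$S_R=\sum_{x\in R}g\circ\theta^x,\qquad A_n=n^{-d}S_{\Lambda_n},\qquad U_n=n^{-d}\max_{R\subset\Lambda_n}\|S_R\|,\qquad u=\limsup_{n\to\infty}U_n^*,$$

where the maximum is over boxes. We say that $g$ has *bounded averages* if $u<\infty$ a.s., and that $g$ *obeys the uniform law* if $u=0$ a.s. For sequences these terms have their usual meaning.

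(5) *Let $d=1$. Then $g$ has bounded averages if and only if $\limsup\|A_n\|^*<\infty$ a.s. It obeys the uniform law if and only if $\|A_n\|\to0$ $(a.s.)^*$.*

Indeed, $\|A_n\|\le U_n\le2\max_{m\le n}(m/n)\|A_m\|$. So it suffices to check that every $\|A_m\|^*$ is a.s. finite when $\limsup\|A_n\|^*$ is. This follows from (1) and the bound

$$\|g\|\le\inf_n\big((n+1)\|A_{n+1}\|^*+n\|A_n\|^*\circ\theta^1\big).$$

Finally, put

$$\beta_{N,n}=\sup_{t\in T}\operatorname{dist}\big(0,\operatorname{conv}\{A_m(t)\mid N\le m\le n\}\big),\qquad\beta=\sup_{N\ge1}\ \inf_{n\ge N}\beta_{N,n}^* .$$

The quantity $\beta_{N,n}$ decreases in $n$ and increases in $N$. Since $\beta_{N,n}\le\|A_n\|\le U_n$, we have

$$\beta\le\liminf_{n\to\infty}\|A_n\|^*\le\limsup_{n\to\infty}\|A_n\|^*\le u\quad\text{a.s.}\tag{6}$$

We write $A_n(g)$, $\beta(g)$ and so on when the map has to be named. The Banach space of bounded functions on $T$ is denoted by $B(T)$.

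## 3. The uniform law of large numbers without an integrable envelope

Throughout this section $C$ denotes constants depending only on $d$. We begin with the limit theorem on which the characterizations rest.

**Theorem 1.**

*Let $g:\Omega\to\mathbf R^T$ be an arbitrary map. There is an $\mathcal I$-measurable $\Gamma:\Omega\to[0,\infty]$ such that*

$$\lim_{n\to\infty}\|A_n\|^*=\lim_{n\to\infty}U_n^*=\beta=\Gamma\quad\text{a.s. on }\{u<\infty\}.\tag{1}$$

**Proof.** Let $\Gamma$ be the infimum of the rationals $c>0$ with $P(\beta<c\mid\mathcal I)>0$. The conditional probability of an event is a.s. positive on that event, so $\Gamma\le\beta$ a.s. By (2.6) it remains to show that $u\le\Gamma$ a.s. on $\{u<\infty\}$.

Fix a rational $c>0$ and an integer $K\ge1$, and put

$$G=\{U_m^*\le K\text{ for all }m\ge K\},\qquad H=\{\beta<c\},\qquad Y=\{P(G\mid\mathcal I)>0,\ P(H\mid\mathcal I)>0\}.$$

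As $K$ grows the sets $G$ exhaust $\{u<\infty\}$, and $P(G\mid\mathcal I)>0$ a.s. on $G$. Thus it is enough to prove

$$u\le c\quad\text{a.s. on }G\cap Y.\tag{2}$$

Let $0<\varepsilon<1/2$. For $V\in\mathcal F$ write $V^{(b)}=\{\omega\mid\theta^x\omega\notin V\text{ for all }x\in\Lambda_b\}$. By (2.2), the orbit of almost every point of $Y$ visits both $G$ and $H$. Hence there is a power of two $b\ge K$ with

$$P\big(Y\cap(G^{(b)}\cup H^{(b)})\big)<\varepsilon .$$

On $H$ we have $\inf_n\beta^*_{N,n}<c$ for every $N$. We can therefore choose $s$, and then successively integers $N_1\le N_1'\le\dots\le N_s\le N_s'$, such that

$$(1-6^{-d})^s\le\varepsilon,\qquad2b\le\varepsilon N_1,\qquad N_i'\le\varepsilon N_{i+1}\quad(i<s),\tag{3}$$

and such that $H'=\bigcap_{i\le s}\{\beta^*_{N_i,N_i'}<c\}$ satisfies $P(H\setminus H')<\varepsilon b^{-d}$. The measurable set $E=G^{(b)}\cup(H')^{(b)}$ then satisfies

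$$P(E\cap Y)<2\varepsilon.\tag{4}$$

For large $n$, let $\ell$ be the power of two with $\varepsilon n/2<\ell\le\varepsilon n$. We take $n$ so large that $N_s'\le\varepsilon\ell$. The cubes $D_v=\ell v+\Lambda_\ell$ that meet $\Lambda_n$ have $v\in[0,2/\varepsilon)^d$. Let $\Omega_n$ be the measurable set of $\omega$ such that, for every integer vector $v\in[0,2/\varepsilon)^d$, some $z\in F_v(\ell)$ has $\theta^z\omega\in G$. By (2.3), almost every point of $G$ lies in $\Omega_n$ for all large $n$.

Fix $\omega\in\Omega_n$, $t\in T$, a sign, and a box $R\subset\Lambda_n$. Put $\varphi(x)=\pm g(\theta^x\omega)(t)$, and write $\varphi(W)=\sum_{x\in W}\varphi(x)$. Since $D_v\subset z+\Lambda_{2\ell}$ for $z\in F_v(\ell)$, the definition of $G$ gives

$$|\varphi(R\cap D_v)|\le2^dK|D_v| .$$

Consider the cubes $D_v$ that meet $R$ and either are not contained in $R$ or have some $v_i=0$. They lie in at most $2d$ slabs of thickness $\ell$ in $\Lambda_{2n}$. Together they therefore contribute at most $CK\varepsilon n^d$ to $\varphi(R)$.

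For each of the other cubes meeting $R$, put $\widehat D_v=\ell(v-\mathbf 1)+\Lambda_{2\ell}$, where $\mathbf 1=(1,\dots,1)$. We claim that

$$\varphi(D_v)\le c|D_v|+CK\Big(\varepsilon|D_v|+\sum_{x\in\widehat D_v}1_E(\theta^x\omega)\Big).\tag{5}$$

This follows from the deterministic Proposition 2 below. In its terminology, $z$ is an anchor whenever $\theta^z\omega\in G$, the point $x$ is regular whenever $\theta^x\omega\notin E$, and $D_v^-=F_v(\ell)$ contains an anchor.

These cubes $\widehat D_v$ lie in $\Lambda_n$, and no point belongs to more than $2^d$ of them. Sum over $v$, and take the supremum over $t$, the sign and $R$. We obtain

$$U_n\le c+CK\Big(\varepsilon+n^{-d}\sum_{x\in\Lambda_n}1_E\circ\theta^x\Big)\quad\text{on }\Omega_n .$$

The right side is measurable, so by (2.1) it also bounds $U_n^*$ a.s. on $\Omega_n$. By (2.2) we get $u\le c+CK(\varepsilon+P(E\mid\mathcal I))$ a.s. on $G$. Since $Y\in\mathcal I$, (4) yields

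$$\int_{G\cap Y}(u-c)^+\,dP\le3CK\varepsilon .$$

Letting $\varepsilon\downarrow0$ proves (2). □

We now prove the estimate used in (5). For a cube $Q=y+\Lambda_a$ put $Q^-=Q-a\mathbf 1$ and $\widehat Q=y-a\mathbf 1+\Lambda_{2a}$. Note that no bound on sums of $|\varphi|$ is assumed.

**Proposition 2.**

*Let $c>0$, $K\ge1$ and $0<\varepsilon<1/2$. Let $b\ge K$ be a power of two, and let $s$ and $N_1\le N_1'\le\dots\le N_s\le N_s'$ satisfy (3) of the preceding proof. Let $\varphi:\mathbf Z_+^d\to\mathbf R$.*

*Call $z$ an anchor if $|\varphi(R)|\le Km^d$ for all $m\ge K$ and all boxes $R\subset z+\Lambda_m$. Call $x$ regular if $x+\Lambda_b$ contains an anchor and also, for each $i\le s$, a point $z$ with $\varphi(z+\Lambda_m)\le cm^d$ for some $m\in[N_i,N_i']$.*

*Let $D$ be a dyadic cube of side $\ell\ge N_s'/\varepsilon$ such that $\widehat D\subset\mathbf Z_+^d$ and $D^-$ contains an anchor. If $r$ is the number of irregular points in $\widehat D$, then*

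$$\varphi(D)\le c|D|+CK(\varepsilon|D|+r).\tag{1}$$

**Proof.** *Step 1: covering most of $D$ by cubes with small sums.* We select disjoint cubes $B\subset D$ with $\varphi(B)\le c|B|$ in stages $i=s,s-1,\dots,1$. Those selected at stage $i$ have sides in $[N_i,N_i']$. Let $W_i$ be the part of $D$ that is uncovered before stage $i$, so that $W_s=D$, and let $W_0$ be the part uncovered at the end.

Call $x$ eligible at stage $i$ if it is regular and $x+\Lambda_{2N_i'}\subset W_i$. If $x\in W_i$ is regular but not eligible, then $x+\Lambda_{2N_i'}$ leaves $D$ or meets a cube selected earlier. The cube $D$ and the earlier cubes have sides at least $N_i'/\varepsilon$, and the earlier cubes are disjoint. So there are at most $C\varepsilon|D|$ such points. With $e=r+C\varepsilon|D|$, at least $|W_i|-e$ points are eligible.

For each eligible $x$, regularity provides $m(x)\in[N_i,N_i']$ and a cube $B_x$ of side $m(x)$ with $\varphi(B_x)\le c|B_x|$. Since $b\le m(x)$, we have

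$$B_x\subset x+\Lambda_{2m(x)}\subset W_i .$$

Apply (2.4) to the cubes $x+\Lambda_{2m(x)}$, and select the cubes $B_x$ belonging to the resulting disjoint subfamily. They cover at least $6^{-d}(|W_i|-e)$ points. Thus $|W_{i-1}|-e\le(1-6^{-d})(|W_i|-e)$, and the choice of $s$ gives

$$|W_0|\le r+C\varepsilon|D|.\tag{2}$$

*Step 2: partitioning $D$ into cubes in which box sums are controlled.* Call a cube $Q$ tame if $|\varphi(R)|\le2^dK|Q|$ for every box $R\subset Q$. If $Q$ has side $a\ge K$ and $Q^-$ contains an anchor $z$, then $Q\subset z+\Lambda_{2a}$, so $Q$ is tame. In particular $D$ is tame.

Starting from $D$, split a cube into its $2^d$ dyadic children whenever its side exceeds $2b$ and all its children are tame. This ends with a partition of $D$ into tame cubes, which we call cells. A cell is *small* if its side is $2b$, and *large* otherwise.

In each large cell choose a child $Q$ that is not tame. Its side $a$ is at least $2b$, so $Q^-$ contains no anchor. At least $(a/2)^d$ points $x$ satisfy $x+\Lambda_b\subset Q^-$, and all of them are irregular. Hence irregular points make up at least the fraction $4^{-d}$ of $\widehat Q$. Also $\widehat Q\subset\widehat D$. By (2.4), the union of these cubes $\widehat Q$ has at most $12^dr$ points. The chosen children are disjoint and lie in that union. Therefore

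$$\sum_{Z\text{ large}}|Z|\le24^dr.\tag{3}$$

*Step 3: estimating the remainder.* Discard every selected cube $B$ that meets a cell of larger side than its own. Since $B$ has side at least $2b$, such a cell is large, and $B$ lies in the concentric cube with three times the side of that cell. By (3), the discarded cubes contain at most $72^dr$ points. Let $W$ be the part of $D$ outside the retained cubes. By (2),

$$|W|\le C(\varepsilon|D|+r).\tag{4}$$

A retained cube that meets a cell $Z$ has side at least that of $Z$, so it contains a corner point of $Z$. The retained cubes are disjoint, so at most $2^d$ of them meet $Z$. Each intersection $B\cap Z$ is a box, and $Z$ is tame. Consequently

$$|\varphi(W\cap Z)|=\Big|\varphi(Z)-\sum_{B\text{ retained}}\varphi(B\cap Z)\Big|\le(2^d+1)2^dK|Z|.\tag{5}$$

A cell that meets $W$ is large, or is contained in $W$, or is a small cell meeting both a retained cube $B$ and its complement. In the last case it lies within distance $2b\le\varepsilon N_1$ of the boundary of $B$. For a given $B$, such cells contain at most $C\varepsilon|B|$ points. Together with (3) and (4), this shows that the cells meeting $W$ contain at most $C(\varepsilon|D|+r)$ points.

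Summing (5) over these cells gives $|\varphi(W)|\le CK(\varepsilon|D|+r)$. The retained cubes contribute at most $c|D|$ to $\varphi(D)$, and (1) follows. □

**Corollary 3.**

*For an arbitrary map $g:\Omega\to\mathbf R^T$ the following statements are equivalent:*

(1) *The map $g$ obeys the uniform law.*

(2) *The map $g$ has bounded averages and $\|A_n\|\to0$ $(P^*)$.*

(3) *The map $g$ has bounded averages and $\beta=0$ a.s.*

*If the system is ergodic, they are also equivalent to:*

(4) *The map $g$ has bounded averages and $P\{\beta<\varepsilon\}>0$ for every $\varepsilon>0$.*

**Proof.** Each statement implies that $u<\infty$ a.s. Given this, Theorem 1 shows that each is equivalent to $\Gamma=0$ a.s. For (4) we use that $\Gamma$ is a.s. constant in the ergodic case. □

We turn to the counterpart of (1.3), which does not refer to the limit. For $J\subset T$ define $f_J:\Omega\to\mathbf R^{J\times J}$ by

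$$f_J(t',t'')=f(\xi_0,t')-f(\xi_0,t'').$$

Call $f$ *intermittently totally bounded* if for every $\varepsilon>0$ there is a finite cover $\gamma$ of $T$ such that $P\{\beta(f_J)<\varepsilon\}>0$ for all $J\in\gamma$. Unlike (1.3), this asks only for an event of positive probability, and it lets the sample size depend on the pair $(t',t'')$.

**Theorem 4.**

*Let the system be ergodic, let $f(\cdot,t)\in L^1(\pi)$ for each $t\in T$, and let the mean function $M$ be bounded. Then $g=f(\xi_0)-M$ obeys the uniform law if and only if $g$ has bounded averages and $f$ is intermittently totally bounded.*

If $M$ is unbounded, the theorem applies to $f-M$.

**Proof.** Suppose that $g$ obeys the uniform law. Given $\varepsilon>0$, cover $T$ by finitely many sets $J$ on which $M$ oscillates by at most $\varepsilon/2$. Then $\|A_n(f_J)\|\le2\|A_n(g)\|+\varepsilon/2$. By (2.6) we get $\beta(f_J)\le\varepsilon/2$ a.s.

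Conversely, let $\gamma$ be a cover for a given $\varepsilon$, and pick $t_J\in J$ for each $J\in\gamma$. Since $U_n(f_J)\le2U_n(g)+2\|M\|$, the map $f_J$ has bounded averages. By Theorem 1 and ergodicity, $\|A_n(f_J)\|^*$ tends a.s. to a constant smaller than $\varepsilon$. Applying (2.2) to a fixed pair $t',t''\in J$, we find $|M(t')-M(t'')|<\varepsilon$. Hence

$$\|A_n(g)\|\le\max_{J\in\gamma}\big(\|A_n(f_J)\|+|A_n(g)(t_J)|\big)+\varepsilon .$$

By (2.1) and (2.2), $\limsup\|A_n(g)\|^*\le2\varepsilon$ a.s. As $\varepsilon$ is arbitrary, statement (2) of Corollary 3 holds. □

**Remark 5.**

These results contain [13, Corollary 5]. Under (1.2) the function $M$ is bounded, and

$$U_n(g)\le n^{-d}\sum_{x\in\Lambda_n}\|f\|^*(\xi_x)+\|M\| .$$

Thus $g$ has bounded averages, and the variables $U_n(g)^*$ are uniformly integrable. By Corollary 3 the three modes of convergence coincide, and for fields the law over cubes is then equivalent to the law over boxes.

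Convergence in mean gives (1.3) by the first inequality in the proof of Theorem 4. Conversely, suppose that $E\|A_n(f_J)\|^*<\varepsilon$ for one $n$. Cutting $\Lambda_{kn}$ into cubes of side $n$ gives $E\|A_{kn}(f_J)\|^*\le E\|A_n(f_J)\|^*$. By Fatou's lemma and (2.6), $E\beta(f_J)<\varepsilon$. So eventual total boundedness in mean implies intermittent total boundedness, and Theorem 4 applies.

The following examples, with $d=1$, show that the extension is strict and that boundedness of the averages cannot be omitted.

**Example 6.**

(i) Let $(p_k)$ be any probability law on the positive integers. Take a stationary renewal process whose interval law is proportional to $p_k/k$, and let $\eta_j$ be the length of the interval containing $j$. Then $\eta$ is ergodic with marginal law $(p_k)$. The interval law has finite mean, so $\eta_j/j\to0$ a.s. Let $\sigma_j$ be independent symmetric signs, independent of $\eta$, and put

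$$\xi_j=(\eta_j,\sigma_j),\qquad f(\xi_j,k)=k^{1/3}\sigma_j1_{\{\eta_j=k\}}\quad(k\ge1).$$

The sequence $\xi$ is stationary and ergodic, and each function is bounded with mean zero.

Almost surely, for large $n$ only the indices $k\le n$ contribute to $A_n$. Hoeffding's inequality, conditionally on $\eta$, and the Borel–Cantelli lemma show that eventually $|\sum_{j<n}\sigma_j1_{\{\eta_j=k\}}|\le n^{3/5}$ for all $k\le n$. Hence $\|A_n\|\le n^{-1/15}$ eventually, and the uniform law holds.

The envelope $\eta_0^{1/3}$ can have an arbitrarily heavy tail. If it is not integrable, Jensen's inequality given $(\eta,\sigma_0)$ yields $E\|A_n\|\ge E\eta_0^{1/3}/n=\infty$ for every $n$. So convergence in mean fails. So does (1.3), since it would make $E\|A_n\|$ finite at a common multiple of the finitely many sample sizes involved.

(ii) Let the $\xi_j$ be independent, identically distributed and symmetric, with $xP\{|\xi_0|>x\}\to0$ and $E|\xi_0|=\infty$. Put $f(s,k)=s1_{\{|s|\le k\}}$, so that $M=0$. Lévy's inequality, conditionally on the $|\xi_j|$, and the weak law of large numbers give $\|A_n\|\to0$ in probability. By (2.6), $\beta=0$ a.s., and $f$ is intermittently totally bounded with the trivial cover. The uniform law fails, because $\|f(\xi_n)\|/n=|\xi_n|/n$ is a.s. unbounded.

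Before passing to weak compactness we record the scalar case of Theorem 1. For $d=1$ it belongs to the results of Tanny and Kesten cited in the introduction.

**Corollary 7.**

*Let $h:\Omega\to\mathbf R$ be measurable. There is a finite $\mathcal I$-measurable $L$ such that $A_n(h)\to L$ a.s. on $\{u(h)<\infty\}$.*

**Proof.** Apply Theorem 1 to $h$ and to $h-1$, and use the identity $2a-1=|a|^2-|a-1|^2$. □

**Theorem 8.**

*Let $T$ be countable, and let $g:\Omega\to B(T)$ have measurable coordinates. The following statements are equivalent:*

(1) *There is $L:\Omega\to B(T)$ with $\mathcal I$-measurable coordinates such that $g-L$ obeys the uniform law.*

(2) *The map $g$ has bounded averages, and almost surely the sequence $A_n(g)$ has a weak cluster point in $B(T)$.*

*If $d=1$, they are also equivalent to each of the following:*

(3) *Almost surely $A_n(g)$ converges in the norm of $B(T)$.*

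(4) *Almost surely $\{A_n(g)\mid n\ge1\}$ is relatively weakly compact in $B(T)$.*

**Proof.** All suprema are measurable here, so the stars may be omitted. Clearly (1) implies (2).

Assume (2). By Corollary 7, almost surely $A_n(g)(t)\to L(t)$ for all $t$, with each $L(t)$ being $\mathcal I$-measurable. We have $\|L\|\le u(g)<\infty$ a.s., and we put $L=0$ on the invariant null set where it is unbounded. The map $h=g-L$ has bounded averages, and $A_n(h)=A_n(g)-L$. Evaluations are continuous functionals, so the cluster point in (2) must be $L$. Thus $0$ is a.s. a weak cluster point of $A_n(h)$.

Fix an $\omega$ where this holds, and suppose that $\beta(h)(\omega)>c>0$. Then there is $N$ such that for every $n\ge N$ we can find $t_n\in T$ and a sign $\sigma_n$ with

$$\sigma_nA_m(h)(t_n)>c\qquad(N\le m\le n).$$

The functionals $y\mapsto\sigma_ny(t_n)$ have a weak$^*$ cluster point $\psi$ in the dual unit ball. It satisfies $\psi(A_m(h))\ge c$ for all $m\ge N$, so $0$ is not a weak cluster point. This contradiction shows that $\beta(h)=0$ a.s., and Corollary 3 gives (1).

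The implications (1) ⇒ (3) ⇒ (4) are clear. A relatively weakly compact sequence is norm bounded and has a weak cluster point. For $d=1$, therefore, (4) implies (2) by (2.5). □

We finish with the second question of the introduction. For a stationary sequence put

$$\kappa(\xi)=\inf_{V\in\mathcal A,\ \pi(V)>0}P\{\xi_j\in V\text{ for some }0\le j<1/\pi(V)\}.$$

The expected number of visits to $V$ in this time range lies between one and two. So $\kappa(\xi)=0$ means that the visits to some rare sets come in large clusters.

**Theorem 9.**

*Let $\xi$ be a stationary ergodic sequence, and consider the statements:*

(1) *We have $\kappa(\xi)>0$.*

(2) *Whenever $T$ is countable, each $f(\cdot,t)$ is measurable and integrable, and $f(\xi_0)-M$ obeys the uniform law, we have $\int\|f-M\|\,d\pi<\infty$.*

*Then (1) implies (2). If $S$ is a standard Borel space and $P\{\xi_i=\xi_j\}=0$ for $i\ne j$, the two statements are equivalent.*

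**Proof.** We work in the canonical representation. Assume (1), let $f$ be as in (2), and put $F=\|f-M\|$. Taking differences of consecutive sums gives $F(\xi_j)/j\to0$ a.s. By stationarity, $F$ is then finite $\pi$-a.e. Hence for some $K$ the event

$$G=\{F(\xi_j)\le K(j+1)\text{ for all }j\ge0\}$$

has positive probability. Let $\tau$ be the first return time to $G$, and put $q_k=P(G\cap\{\tau>k\})$. Kac's formula $\int_G\tau\,dP=1$ gives $\sum_{k\ge1}q_k\le1$.

Let $V_k=\{F>Kk\}$. We may assume that $\pi(V_k)>0$ for all $k$. Put $m_k=\lceil1/\pi(V_k)\rceil$, so that $m_k\to\infty$. With probability at least $\kappa(\xi)$, there is $j\in[m_k,2m_k)$ with $\xi_j\in V_k$. In that case either the orbit avoids $G$ during $[0,m_k)$, or there is a last time $i\le j$ at which it is in $G$. The definition of $G$ then forces $j-i\ge k$, so the return time from $i$ exceeds $k$. Therefore

$$\kappa(\xi)\le P\{\theta^i\omega\notin G\text{ for all }i<m_k\}+2m_kq_k .$$

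The first term tends to zero by ergodicity. So for large $k$ we have $\pi(V_k)\le2/m_k\le8q_k/\kappa(\xi)$. Thus $\sum_k\pi(V_k)<\infty$, and $F$ is integrable.

Now assume the additional hypotheses, and let $\kappa(\xi)=0$. The probability in the definition of $\kappa(\xi)$ is at least $\pi(V)$. Hence we can choose sets $V_k$ such that the numbers $n_k=1/\pi(V_k)$ satisfy $n_{k+1}\ge4n_k$ and

$$P\{\xi_j\in V_k\text{ for some }j<n_k\}<2^{-k}.$$

The law $\pi$ has no atoms, since by recurrence an atom would produce ties. Split $V_k$ into two sets of equal measure. By the ergodic theorem there is an integer $L_k>n_k$ such that, with probability at least $1-2^{-k}$, both halves have frequency at most $1/n_k$ among $\xi_0,\dots,\xi_{n-1}$ for all $n\ge L_k$.

The space $S$ has a refining sequence of finite measurable partitions that separates points. As there are no ties, we can divide the two halves into finitely many pieces $V_{k,i}$ such that, with probability at least $1-2^{-k}$, no piece contains two of $\xi_0,\dots,\xi_{L_k}$. Define

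$$f(s,(k,i))=\frac{n_k}{k}\,1_{V_{k,i}}(s).$$

Outside an event of probability at most $3\cdot2^{-k}$, the frequency of each $V_{k,i}$ among the first $n$ observations is zero for $n\le n_k$, at most $1/n$ for $n_k<n\le L_k$, and at most $1/n_k$ for $n\ge L_k$. All averages of all functions with first index $k$ then lie in $[0,1/k]$, as do their means. By the Borel–Cantelli lemma this holds a.s. for all large $k$. Only finitely many functions have first index below a given bound, and the ergodic theorem applies to them. Hence the uniform law holds.

On the other hand, $n_k/k$ at least doubles with each step in $k$. Consequently

$$\int\|f\|\,d\pi\ge\frac12\sum_{k}\frac{n_k}{k}\,\pi(V_k)=\frac12\sum_k\frac1k=\infty .$$

Since $\|M\|\le1$, statement (2) fails. □

**Remark 10.**

For pairwise independent sequences, the second moment inequality applied to the number of visits gives $\kappa(\xi)\ge1/2$. The sequences of Example 6(i) with $E\eta_0^{1/3}=\infty$ have $\kappa(\xi)=0$, by Theorem 9.

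For $d\ge2$ our boundedness condition involves all boxes in $\Lambda_n$. We do not know whether boundedness of $\|A_n\|^*$ alone implies its convergence in that case. For sequences there is no such distinction, by (2.5).
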